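# A Short Proof that Weak Mixability is Equivalent to Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Kalnishkan and Vyugin: a learner can match the best expert to within $o(n)$ over $n$ trials if and only if the finite superpredictions form a convex set. The assumptions are the original ones. There are finitely many outcomes, the prediction space is compact, the loss is continuous with values in $[0,+\infty]$, and every prediction is a limit of predictions with finite losses. One greedy strategy, with no parameters and no restarts, serves for bounded and unbounded games alike. Its analysis consists of a compactness argument and Pythagoras' theorem.

## 1 Introduction

This paper concerns on-line prediction with expert advice. On each trial a learner sees the predictions of several experts, makes its own, and is then told the outcome. Its *regret* is the amount by which its total loss exceeds that of the best expert. Kalnishkan and Vyugin [1] call a game weakly mixable if the regret after $n$ trials can be kept to $o(n)$. For the games described in Subsection 2.1, they prove that this is possible exactly when the finite part of the set of superpredictions is convex.

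Most of the work lies in showing that convexity is sufficient, because losses may be unbounded or even infinite. The proof in [1] has three stages. First, bounded games are handled by exponential weights with a decreasing learning rate. Secondly, an unbounded game is approximated to within $\varepsilon$ by one whose losses are bounded by some $L$. Thirdly, since the resulting strategy depends on $\varepsilon$ and $L$, it is restarted infinitely often. The accuracies and the restart times must be fitted to the growth of $L$, and the errors must be summed over the blocks.

The first stage can be carried out in other ways; see Hutter and Poland [2], Cesa-Bianchi and Lugosi [3, Chapter 2], and Chernov and Zhdanov [4]. These bounds assume bounded losses, so substituting one of them leaves the other two stages in place. Frongillo, Luo, Mehta and Schneider [5] have recently obtained nearly optimal regret for proper losses, bounded or not. Their learner competes with the best constant prediction rather than with arbitrary experts. We know of no earlier proof of the full theorem by a route other than that of [1].

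Our observation is that *the approximation is needed only in the analysis*. Let the learner minimise, on each trial, the largest possible length of its next regret vector. It then does at least as well on that trial as any prediction we might construct from $\varepsilon$ and $L$. Hence one strategy for $N$ experts has regret at most

$$\sqrt N\,\bigl(L\sqrt n+\varepsilon n\bigr)$$

for all the approximating pairs $(\varepsilon,L)$ at once, and this already gives $o(n)$. The third stage disappears, and the first reduces to Pythagoras' theorem.

The individual tools are known. The orthogonality argument is Blackwell's [6], in the form of the regret matching of Hart and Mas-Colell [7]. Resetting negative regrets to zero comes from Tammelin [8]. Minimising the worst-case value of a potential is the idea of the greedy forecaster in [3, Section 3.4]. From [1] we keep the covering argument of the second stage and the adversary used to show that convexity is necessary, whose analysis we shorten. Our contribution is the combination, which removes all tuning from the proof. Everything we use is proved below.

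## 2 Preliminaries

### 2.1 On-line Prediction

A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ consists of a nonempty finite set $\Omega$ of outcomes, a nonempty compact topological space $\Gamma$ of predictions, and a loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. The loss is continuous in the prediction, with the extended topology on $[0,+\infty]$.

Call a prediction $\gamma$ *finite* if $\lambda(\omega,\gamma)<+\infty$ for all $\omega$. As in [1], we require every prediction to be the limit of a sequence of finite predictions. All games in this paper satisfy these assumptions.

### 2.2 Expert Advice

On trial $t=1,2,\dots$ the experts $\mathcal E_1,\dots,\mathcal E_N$ announce predictions $\gamma_t^{(1)},\dots,\gamma_t^{(N)}\in\Gamma$. A *merging strategy* $\mathfrak M$ chooses $\gamma_t\in\Gamma$ as a function of everything announced so far. Then the outcome $\omega_t\in\Omega$ is announced. We write

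$$\operatorname{Loss}_{\mathfrak M}(n)=\sum_{t=1}^n\lambda(\omega_t,\gamma_t),\qquad \operatorname{Loss}_{\mathcal E_i}(n)=\sum_{t=1}^n\lambda\bigl(\omega_t,\gamma_t^{(i)}\bigr).$$

A strategy *guarantees* an inequality if the inequality holds for all sequences of experts' predictions and outcomes.

### 2.3 Superpredictions and Convexity

Let $\lambda(\gamma)$ denote the vector $(\lambda(\omega,\gamma))_{\omega\in\Omega}$. Inequalities, minima and sums of vectors are taken coordinatewise, and a number stands for the corresponding constant vector.

**Definition 1.** The set of *superpredictions* is

$$S=\{s\in[0,+\infty]^\Omega : \lambda(\gamma)\le s\text{ for some }\gamma\in\Gamma\}.$$

The game is *convex* if $S\cap\mathbb R^\Omega$ is a convex set.

## 3 Weak Mixability

**Definition 2** ([1])**.** A game is *weakly mixable* if, for some $f:\mathbb N\to\mathbb R$ with $f(n)=o(n)$, some merging strategy for two experts guarantees

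$$\operatorname{Loss}_{\mathfrak M}(n)\le\operatorname{Loss}_{\mathcal E_i}(n)+f(n)\qquad(n\ge1,\ i=1,2).$$

We shall prove the following result, which is Theorem 7 of [1].

**Theorem 3.** *A game satisfying the assumptions of Subsection 2.1 is weakly mixable if and only if it is convex.*

The 'only if' part follows from Theorem 5. The 'if' part is the case $N=2$ of Corollary 9.

**Remark 4.** Two variants noted in [1] follow at once. Placing copies of a two-expert strategy at the nodes of a balanced binary tree merges $N$ experts with the additive term $f(n)\lceil\log_2N\rceil$. Also, the loss need only be bounded from below, since adding a constant to it affects neither regret nor convexity.

## 4 'Only If' Part

In a non-convex game, two constant experts are enough to force linear regret.

**Theorem 5** (cf. [1, Theorem 9])**.** *If a game is not convex, then there are finite predictions $\gamma^{(1)},\gamma^{(2)}$ and a number $\theta>0$ with the following property. If $\mathcal E_i$ always predicts $\gamma^{(i)}$, then for every merging strategy $\mathfrak M$ there is a sequence of outcomes on which*

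$$\operatorname{Loss}_{\mathfrak M}(n)\ge\min_{i=1,2}\operatorname{Loss}_{\mathcal E_i}(n)+\theta n\qquad\text{for all }n\ge1.$$

The proof is in Appendix A. Since the losses of these experts are finite, the inequality rules out weak mixability.

## 5 'If' Part

### 5.1 The Greedy Algorithm

For a vector $x$ with $N$ coordinates put

$$\|x\|=\Bigl(\frac1N\sum_{i=1}^N x_i^2\Bigr)^{1/2}.$$

The algorithm keeps a vector $r_t\in[0,+\infty)^N$ of upper bounds on its regrets to the $N$ experts. If it predicts $\gamma$ on trial $t$ and the outcome is $\omega$, the vector becomes $R_t(\omega,\gamma)$, with coordinates

$$R_{t,i}(\omega,\gamma)=\max\Bigl\{0,\ r_{t-1,i}+\lambda(\omega,\gamma)-\lambda\bigl(\omega,\gamma_t^{(i)}\bigr)\Bigr\}.\tag{1}$$

The right-hand side is read as $0$ whenever $\lambda(\omega,\gamma_t^{(i)})=+\infty$.

```
r_0 := 0
FOR t = 1, 2, ...
    read the experts' predictions
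    output a prediction γ_t minimising  max_ω ‖R_t(ω, γ)‖  over γ ∈ Γ
    observe ω_t
    r_t := R_t(ω_t, γ_t)
END FOR
```

The algorithm is well defined. If $r_{t-1}$ is finite, the function being minimised is a continuous map from the compact space $\Gamma$ to $[0,+\infty]$, and it is finite at finite predictions. So its minimum is attained and $r_t$ is finite too. Ties may be broken in any way.

### 5.2 Clipping the Losses

The next notion is used only in the analysis.

**Definition 6.** A pair of numbers $\varepsilon,L\in[0,+\infty)$ is *admissible* if

$$\min\{\lambda(\gamma),L\}+\varepsilon\in S\qquad\text{for all }\gamma\in\Gamma.$$

**Lemma 7** (cf. [1, Lemma 15])**.** *In every game, for every $\varepsilon>0$ there is $L$ such that $(\varepsilon,L)$ is admissible.*

The proof is in Appendix B.

### 5.3 Merging Experts in a Convex Game

**Lemma 8.** *In a convex game, a strategy $\mathfrak M$ following the greedy algorithm guarantees*

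$$\operatorname{Loss}_{\mathfrak M}(n)\le\operatorname{Loss}_{\mathcal E_i}(n)+\sqrt N\,\bigl(L\sqrt n+\varepsilon n\bigr)\tag{2}$$

*for all $n\ge1$, all $i=1,\dots,N$, and all admissible pairs $(\varepsilon,L)$.*

The proof is in Appendix C.

**Corollary 9.** *For every convex game there is $f:\mathbb N\to[0,+\infty)$ with $f(n)=o(n)$ such that, for every $N$, the greedy algorithm guarantees*

$$\operatorname{Loss}_{\mathfrak M}(n)\le\operatorname{Loss}_{\mathcal E_i}(n)+\sqrt N f(n)\qquad(n\ge1,\ i=1,\dots,N).$$

**PROOF.** Let $f(n)$ be the infimum of $L\sqrt n+\varepsilon n$ over the admissible pairs. The strategy does not depend on the pair, so the bound follows from (2). By Lemma 7, $f(n)$ is finite and $\limsup_n f(n)/n\le\varepsilon$ for every $\varepsilon>0$. ∎

**Remark 10.** If a convex game has losses bounded by $L$, then $(0,L)$ is admissible and the additive term in (2) is $L\sqrt{Nn}$. For large $N$ this is weaker than the term $2L\sqrt{n\ln N}$ of [1, Corollary 14]. That refinement plays no part in Theorem 3, and we do not reprove it.

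## 6 Computational Issues

The strategy of [1] for unbounded games must be able to find $L$ from $\varepsilon$, and on each trial it solves systems of inequalities over $\Gamma$. The greedy algorithm needs no information about admissible pairs, and on each trial it solves one minimisation problem over $\Gamma$.

An approximate minimum is enough. An error of $2^{-t}$ on trial $t$ adds $2^{-t}$ to the right-hand side of (3) below. The same induction then gives (2) with an extra term of at most $\sqrt N$.

## Appendix A. Proof of the 'Only If' Part

**PROOF of Theorem 5.** Choose $a,b\in S\cap\mathbb R^\Omega$ and $\alpha\in(0,1)$ such that $c=\alpha a+(1-\alpha)b\notin S$. Choose predictions with $\lambda(\gamma^{(1)})\le a$ and $\lambda(\gamma^{(2)})\le b$.

The continuous function $\gamma\mapsto\max_\omega\bigl(\lambda(\omega,\gamma)-c(\omega)\bigr)$ is positive everywhere, because $c\notin S$. By compactness it is bounded below by some $\theta>0$. So on each trial, once $\gamma_t$ is known, we can choose $\omega_t$ with $\lambda(\omega_t,\gamma_t)\ge c(\omega_t)+\theta$. Summing over $t$ gives

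$$\operatorname{Loss}_{\mathfrak M}(n)\ge\alpha\operatorname{Loss}_{\mathcal E_1}(n)+(1-\alpha)\operatorname{Loss}_{\mathcal E_2}(n)+\theta n\ge\min_{i=1,2}\operatorname{Loss}_{\mathcal E_i}(n)+\theta n.\qquad∎$$

## Appendix B. Proof of Lemma 7

For each finite prediction $\delta$ consider the open set

$$U_\delta=\{\gamma\in\Gamma:\lambda(\omega,\delta)<\lambda(\omega,\gamma)+\varepsilon\text{ for all }\omega\}.$$

These sets cover $\Gamma$. Indeed, every $\gamma$ is a limit of finite predictions $\delta_k$, and $\gamma\in U_{\delta_k}$ for large $k$: each of the finitely many inequalities holds eventually by continuity if $\lambda(\omega,\gamma)$ is finite, and trivially otherwise.

Take a finite subcover, and let $L$ be the largest loss of any prediction $\delta$ indexing it. Every $\gamma$ lies in $U_\delta$ for one of these $\delta$, and then $\lambda(\delta)\le\min\{\lambda(\gamma),L\}+\varepsilon$. ∎

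## Appendix C. Proof of Lemma 8

Fix an admissible pair $(\varepsilon,L)$. We claim that on every trial

$$\|r_t\|\le\sqrt{\|r_{t-1}\|^2+L^2}+\varepsilon.\tag{3}$$

Since $\gamma_t$ is a minimiser, it is enough to exhibit one $\gamma$ for which $\|R_t(\omega,\gamma)\|$ obeys this bound for every $\omega$.

Let $p$ be the probability vector proportional to $r_{t-1}$, or any probability vector if $r_{t-1}=0$. Put

$$c_i=\min\bigl\{\lambda(\gamma_t^{(i)}),L\bigr\},\qquad c=\sum_{i=1}^Np_ic_i.$$

Each $c_i+\varepsilon$ lies in $S\cap\mathbb R^\Omega$ by admissibility, and so does $c+\varepsilon$ by convexity. Take $\gamma$ with $\lambda(\gamma)\le c+\varepsilon$.

Fix $\omega$, and define $d\in\mathbb R^N$ by $d_i=c(\omega)-c_i(\omega)$. Both terms lie in $[0,L]$, so $\|d\|\le L$. Also $\sum_ip_id_i=0$, so $d$ is orthogonal to $r_{t-1}$. Since $\lambda(\omega,\gamma)\le c(\omega)+\varepsilon$ and $\lambda(\omega,\gamma_t^{(i)})\ge c_i(\omega)$, formula (1) gives

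$$0\le R_{t,i}(\omega,\gamma)\le|r_{t-1,i}+d_i|+\varepsilon.$$

By the triangle inequality and Pythagoras' theorem,

$$\|R_t(\omega,\gamma)\|\le\|r_{t-1}+d\|+\varepsilon\le\sqrt{\|r_{t-1}\|^2+L^2}+\varepsilon,$$

which proves (3).

Induction on $t$ now yields $\|r_t\|\le L\sqrt t+\varepsilon t$. The inductive step combines (3) with the triangle inequality in the plane,

$$\sqrt{(x+y)^2+L^2}\le\sqrt{x^2+L^2}+y,\qquad x=L\sqrt{t-1},\quad y=\varepsilon(t-1).$$

Finally, (2) is trivial if $\operatorname{Loss}_{\mathcal E_i}(n)=+\infty$. Otherwise (1) gives $\lambda(\omega_t,\gamma_t)-\lambda(\omega_t,\gamma_t^{(i)})\le r_{t,i}-r_{t-1,i}$ for all $t\le n$. Summing, we obtain

$$\operatorname{Loss}_{\mathfrak M}(n)-\operatorname{Loss}_{\mathcal E_i}(n)\le r_{n,i}\le\sqrt N\,\|r_n\|\le\sqrt N\,\bigl(L\sqrt n+\varepsilon n\bigr).\qquad∎$$

## References

[1] Y. Kalnishkan and M. V. Vyugin. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences* 74(8), 2008. Preliminary version in *Proceedings of COLT 2005*, 188–203.

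[2] M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *Journal of Machine Learning Research* 6:639–660, 2005.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] A. Chernov and F. Zhdanov. Prediction with expert advice under discounted loss. arXiv:1005.1918, 2010.

[5] R. Frongillo, H. Luo, N. A. Mehta and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6(1):1–8, 1956.

[7] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68(5):1127–1150, 2000.

[8] O. Tammelin. Solving large imperfect information games using CFR⁺. arXiv:1407.5042, 2014.
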